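# On the Bahadur Representation of Geometric Quantiles: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

Chaudhuri (1996) obtained a Bahadur representation for the sample geometric quantile at a fixed index, assuming independent observations from a density on $\mathbb R^d$ that is bounded on bounded sets. Its remainder is almost surely $O(\log n/n)$ when $d\ge3$, and $o(n^{-\beta})$ for every $\beta\in(0,1)$ when $d=2$. A short, self-contained proof of this theorem is given. It needs no discretization, no empirical process theory, and no preliminary consistency result, and the only limit theorem it quotes is the strong law of large numbers. The same argument gives an almost sure remainder $O\{(\log n/n)^{p/2}\}$ for independent and identically distributed observations without a density, provided that their law is not carried by a line and their distance from the population quantile has a finite inverse moment of order $p\in(1,2]$.

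KEY WORDS: Bahadur representation; Convexity; Geometric quantile; Inverse moment; Spatial median; Spatial sign.

## 1. INTRODUCTION

Geometric quantiles extend the spatial median in the way that ordinary quantiles extend the ordinary median. Their large-sample theory rests on theorem 3.1.1 of Chaudhuri (1996), which approximates a sample quantile by an average of independent vectors, with an almost sure error much smaller than in the univariate expansion of Bahadur (1966). The original proof adapts a chain of lemmas from Chaudhuri (1992). It shows that the estimate is eventually bounded, derives an approximate estimating equation, and obtains a preliminary rate of convergence. It then controls the sample score at every node of a grid of mesh $n^{-4}$, transfers that control to the estimate, and expands the population score.

Several other treatments are available. Niemiro (1992) and Bose (1998) derived almost sure representations for general convex $M$ estimates by combining convexity with exponential inequalities on finite grids. Koltchinskii (1994), Arcones and Mason (1997), and Arcones (1998) examined the finer behavior of the remainder by empirical process methods. Chakraborty and Chaudhuri (2014) carried the representation to Hilbert spaces using Bernstein-type bounds. Shorter arguments are known for conclusions in probability or in distribution; see Möttönen, Nordhausen, and Oja (2010) and Romon (2022). Kuchibhotla (2018) reduced expansions of smooth $M$ estimates to deterministic inequalities, but required a differentiable score, whereas the score of a geometric quantile jumps at every observation.

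The proofs of the almost sure theorem known to us all use probability to bound the fluctuations of a random field over a neighborhood of the population quantile. This article shows that the step can be omitted. The error in linearizing the spatial sign is at most a function of the displacement multiplied by a function of the observation. Probability is therefore needed only for three ordinary sample means, all evaluated at the population quantile. One application of convexity then yields the remainder bound directly. The sample score is never evaluated at the estimate, and the cases $d=2$ and $d\ge3$ are treated together.

The individual tools have precedents, and our contribution is to obtain the full almost sure theorem from them alone. Pointwise bounds like Lemma 2.2.1 are familiar from the weak limit theory of the spatial median (Bai, Chen, Miao, and Rao 1990; Möttönen et al. 2010; Romon 2022). The use of convexity to locate a minimizer without first proving consistency follows Niemiro (1992) and Hjort and Pollard (1993, lemma 2). The exponential bound in the proof of Lemma 2.2.2 is a crude version of devices of Delyon (2009) and Catoni (2012); see also Wang and Ramdas (2023).

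Section 2 fixes the notation and collects the tools. Section 3 states the representation and two consequences, and Section 4 comments on the scope of the method. Proofs of the lemmas, theorems, and corollaries are in the Appendix.

## 2. GEOMETRIC QUANTILES: NOTATION AND PRELIMINARY FACTS

Throughout, $X,X_1,X_2,\ldots$ are independent and identically distributed (iid) vectors in $\mathbb R^d$, $d\ge2$, and $u$ is a fixed vector with $|u|<1$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Put $\Phi(u,t)=|t|+\langle u,t\rangle$. The population quantile $Q=Q(u)$ and the sample quantile $\hat Q_n=\hat Q_n(u)$ minimize, respectively,

$$G(q)=E\{\Phi(u,X-q)-\Phi(u,X)\}\qquad\text{and}\qquad \sum_{i=1}^n\Phi(u,X_i-q).$$

The spatial sign and its Jacobian matrix are

$$S(y)=\frac{y}{|y|},\qquad H(y)=\frac{I_d-S(y)S(y)^T}{|y|}\qquad(y\ne0),$$

and we set $S(0)=0$. Note that $\|H(y)\|\le|y|^{-1}$. The sample score is

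$$T_n(q)=n^{-1}\sum_{i=1}^n\{S(X_i-q)+u\}.$$

### 2.1 Existence and First-Order Conditions

The function $G$ is continuous, and bounded convergence gives $\liminf_{|q|\to\infty}G(q)/|q|\ge1-|u|>0$. Hence $Q$ exists, and the same reasoning for the empirical law shows that $\hat Q_n$ exists. Uniqueness will not be needed, and any minimizers may be taken.

The Cauchy–Schwarz inequality gives $\Phi(u,t')\ge\langle S(t)+u,t'\rangle$ for all $t,t'$, with equality when $t'=t$. Consequently,

$$\Phi(u,t')-\Phi(u,t)\ge\langle S(t)+u,\;t'-t\rangle .$$

Take $t=X_i-q$ and $t'=X_i-\hat Q_n$, and average over $i$. The left side becomes nonpositive because $\hat Q_n$ is a minimizer. This proves the only property of $\hat Q_n$ that we use.

*Fact 2.1.1.* For every data set and every $q\in\mathbb R^d$, we have $\langle T_n(q),\,\hat Q_n-q\rangle\ge0$.

Next suppose that $E|X-Q|^{-1}<\infty$, so that in particular $P(X=Q)=0$. The integrand defining $G$ is 2-Lipschitz in $q$ and is almost surely differentiable at $Q$. By dominated convergence, $0=\nabla G(Q)=-E\{S(X-Q)+u\}$. Further, the symmetric matrix

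$$D=E\,H(X-Q)$$

is finite; it is the matrix $\mathbf D_1\{\mathbf Q(\mathbf u)\}$ of Chaudhuri (1996). For a unit vector $e$,

$$\langle De,e\rangle=E\left[|X-Q|^{-1}\{1-\langle S(X-Q),e\rangle^2\}\right],$$

which is positive unless $X$ lies almost surely on the line $Q+\mathbb Re$. We have thus obtained the following.

*Fact 2.1.2.* If $E|X-Q|^{-1}<\infty$ and the law of $X$ is not carried by a line, then $E\{S(X-Q)+u\}=0$ and $D$ is positive definite.

### 2.2 Two Elementary Estimates

The first estimate is deterministic. It places no restriction on the size of $h$, so observations close to $Q$ will need no separate treatment.

*Lemma 2.2.1.* There is a constant $C$, depending at most on $d$, such that for all $y\ne0$, $h\in\mathbb R^d$, and $p\in[1,2]$,

$$|S(y-h)-S(y)+H(y)h|\le C\,|h|^p\,|y|^{-p}.$$

The second is a weak form of classical results on sample means. We prove it so that the argument does not depend on them. For $n\ge2$, put

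$$\varepsilon_n=(\log n/n)^{1/2}.$$

*Lemma 2.2.2.* If $W,W_1,W_2,\ldots$ are iid real random variables with $E|W|^p<\infty$ for some $p\in(1,2]$, then almost surely

$$n^{-1}\sum_{i=1}^nW_i-EW=O(\varepsilon_n^{p-1}).$$

## 3. LARGE-SAMPLE BEHAVIOR

### 3.1 The Bahadur Representation

Under the conditions of Fact 2.1.2, define the linear term $L_n$ and the remainder $R_n$ by

$$L_n=D^{-1}T_n(Q)=n^{-1}D^{-1}\sum_{i=1}^n\left\{\frac{X_i-Q}{|X_i-Q|}+u\right\},\qquad \hat Q_n-Q=L_n+R_n .$$

The theorem to be proved is as follows.

*Theorem 3.1.1* (Chaudhuri 1996). Let the iid observations have a density that is bounded on every bounded subset of $\mathbb R^d$, and fix $u$ with $|u|<1$. Then $D$ is finite and positive definite, and almost surely

a. $R_n=O(\log n/n)$ if $d\ge3$;

b. $R_n=o(n^{-\beta})$ for every $\beta\in(0,1)$ if $d=2$.

The density serves only to exclude laws carried by a line and to make $E|X-Q|^{-p}$ finite for $p<d$. Both parts are therefore cases of a single statement.

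*Theorem 3.1.2.* Fix $u$ with $|u|<1$. Suppose that the common law of the iid observations is not carried by a line and that $E|X-Q|^{-p}<\infty$ for some $p\in(1,2]$. Then almost surely

$$R_n=O(\varepsilon_n^p)=O\{(\log n/n)^{p/2}\}.$$

### 3.2 Two Consequences

Quoting two classical theorems in place of Lemma 2.2.2 improves the logarithmic factor with no change in the argument. We do not claim the resulting rate for $d\ge3$ as new; compare Koltchinskii (1994) and Arcones and Mason (1997).

*Corollary 3.2.1.* Under the conditions of Theorem 3.1.2, $R_n=O\{(\log\log n/n)^{p/2}\}$ almost surely. In particular, $R_n=O(\log\log n/n)$ almost surely in case a of Theorem 3.1.1.

Joint asymptotic normality, which is theorem 3.1.2 of Chaudhuri (1996), follows in the usual way.

*Corollary 3.2.2.* Assume the density condition of Theorem 3.1.1, and fix $u_1,\ldots,u_k$ in the open unit ball. Put $\xi_j=S\{X-Q(u_j)\}+u_j$ and $D^{(j)}=E\,H\{X-Q(u_j)\}$. Then the vectors $n^{1/2}\{\hat Q_n(u_j)-Q(u_j)\}$, $1\le j\le k$, converge jointly in distribution to a centered Gaussian vector with covariance blocks

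$$\{D^{(j)}\}^{-1}E(\xi_j\xi_l^T)\{D^{(l)}\}^{-1}.$$

## 4. CONCLUDING REMARKS

1. The difference between the plane and higher dimensions enters through one integral, $\int_0^1r^{d-1-p}\,dr$. It is finite at $p=2$ when $d\ge3$, and only for $p<2$ when $d=2$.

2. The proof of Theorem 3.1.2 is deterministic once the three bounds in (A.1) are available. The conclusion $R_n=O(\varepsilon_n^p)$ therefore holds for any sequence of points $X_i\ne Q$ that satisfies (A.1) with some symmetric positive definite $D$, some $p\in(1,2]$, and some positive $\varepsilon_n\to0$. For dependent data, only these bounds would have to be checked.

3. The argument concerns a fixed $u$, as does the original theorem, and it gives no uniformity in $u$. Nor does it identify limiting constants or the exact logarithmic factor in the plane. For the latter, in the case of the spatial median, see Arcones (1998).

## APPENDIX: PROOFS

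### Proof of Lemma 2.2.1

Neither side changes when $y$ and $h$ are multiplied by the same positive number, so assume $|y|=1$. The map $S$ has Jacobian $H$ and bounded second derivatives on the shell $\{x:1/2\le|x|\le3/2\}$. If $|h|\le1/2$, Taylor's theorem bounds the left side by a constant times $|h|^2$, and $|h|^2\le|h|^p$. If $|h|>1/2$, the left side is at most $2+|h|\le5|h|\le10|h|^p$. ∎

### Proof of Lemma 2.2.2

We may assume $EW=0$. Put $m=E|W|^p$. For every real $z$,

$$e^{z-|z|^p}\le1+z+|z|^p .$$

For $|z|\le1$ this follows from $e^z\le1+z+z^2$. For $|z|>1$ the left side is at most 1 and the right side is at least 1. Hence, for either choice of sign,

$$E\exp(\pm\varepsilon_nW-\varepsilon_n^p|W|^p)\le1+m\varepsilon_n^p\le e^{m\varepsilon_n^p}.$$

By independence and Markov's inequality,

$$P\left\{\sum_{i=1}^n\left(\pm\varepsilon_nW_i-\varepsilon_n^p|W_i|^p\right)>nm\varepsilon_n^p+2\log n\right\}\le n^{-2}.$$

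Apply the Borel–Cantelli lemma, divide by $n\varepsilon_n$, and recall that $\log n=n\varepsilon_n^2$. Almost surely, for all large $n$,

$$\left|n^{-1}\sum_{i=1}^nW_i\right|\le\varepsilon_n^{p-1}\left(m+n^{-1}\sum_{i=1}^n|W_i|^p\right)+2\varepsilon_n .$$

The last average converges by the strong law, and $\varepsilon_n\le\varepsilon_n^{p-1}$. ∎

### Proof of Theorem 3.1.2

Fact 2.1.2 applies because $p>1$. Let $\lambda>0$ be the smallest eigenvalue of $D$, and write

$$Y_i=X_i-Q,\qquad \bar H_n=n^{-1}\sum_{i=1}^nH(Y_i),\qquad M_n=n^{-1}\sum_{i=1}^n|Y_i|^{-p}.$$

Almost surely no $Y_i$ vanishes, and

$$|L_n|=O(\varepsilon_n),\qquad\|\bar H_n-D\|=O(\varepsilon_n^{p-1}),\qquad M_n=O(1).\tag{A.1}$$

The first bound is Lemma 2.2.2, with exponent 2, for the coordinates of the bounded mean-zero vectors $S(Y_i)+u$. The second is the same lemma, with exponent $p$, for the entries of $H(Y_i)$, which are bounded in absolute value by $|Y_i|^{-1}$. The third is the strong law. Fix a sample sequence for which all this holds.

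Averaging Lemma 2.2.1 over $y=Y_1,\ldots,Y_n$ gives, for every $h\in\mathbb R^d$,

$$|T_n(Q+h)-T_n(Q)+Dh|\le CM_n|h|^p+\|\bar H_n-D\|\,|h| .$$

Put $h=L_n+v$ with $|v|\le\varepsilon_n$, and use $T_n(Q)=DL_n$. By (A.1) there is a $K>0$, depending on the sample sequence, such that for all large $n$,

$$|T_n(Q+L_n+v)+Dv|\le K\varepsilon_n^p\qquad\text{whenever }|v|\le\varepsilon_n.\tag{A.2}$$

Let $r_n=2K\varepsilon_n^p/\lambda$. Because $p>1$, we have $r_n\le\varepsilon_n$ for all large $n$. Suppose that $|R_n|>r_n$ for such an $n$, and set

$$e=R_n/|R_n|,\qquad q=Q+L_n+r_ne .$$

Then $\hat Q_n-q=(|R_n|-r_n)e$ is a positive multiple of $e$. Fact 2.1.1 and (A.2) with $v=r_ne$ now give

$$0\le\langle T_n(q),e\rangle\le K\varepsilon_n^p-r_n\langle De,e\rangle\le K\varepsilon_n^p-\lambda r_n=-K\varepsilon_n^p<0,$$

a contradiction. Thus $|R_n|\le2K\varepsilon_n^p/\lambda$ for all large $n$. ∎

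### Proof of Theorem 3.1.1

A law with a density on $\mathbb R^d$, $d\ge2$, is not carried by a line. Let $B$ bound the density on the unit ball centered at $Q$, and let $\sigma_d$ be the surface area of the unit sphere. For $0<p<d$,

$$E|X-Q|^{-p}\le1+B\sigma_d\int_0^1r^{d-1-p}\,dr<\infty .$$

In particular, $D$ is finite and positive definite by Fact 2.1.2. If $d\ge3$, apply Theorem 3.1.2 with $p=2$. If $d=2$, apply it with $\max(1,2\beta)<p<2$, for which $(\log n/n)^{p/2}=o(n^{-\beta})$. Taking rational $p$ gives one null set for all $\beta$. ∎

### Proof of Corollary 3.2.1

Let $\bar W_n$ be the mean of $n$ iid copies of a real random variable $W$. We use two classical results.

a. If $EW^2<\infty$, then $\bar W_n-EW=O\{(\log\log n/n)^{1/2}\}$ almost surely (Hartman and Wintner 1941).

b. If $E|W|^p<\infty$ with $1<p<2$, then $\bar W_n-EW=o(n^{-(p-1)/p})$ almost surely (Marcinkiewicz and Zygmund 1937).

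Since $(p-1)/p\ge(p-1)/2$, Lemma 2.2.2 remains true with $\varepsilon_n=(\log\log n/n)^{1/2}$, $n\ge3$. The proof of Theorem 3.1.2 uses only that lemma and the fact that $0<\varepsilon_n\to0$, so it applies unchanged. ∎

### Proof of Corollary 3.2.2

By Theorem 3.1.1, each of the $k$ remainders is almost surely $o(n^{-1/2})$. The stacked linear terms form an average of bounded iid vectors with mean zero and the stated covariance blocks. The multivariate central limit theorem and Slutsky's lemma complete the proof. ∎
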